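# SOLVING RANDOM OVERDETERMINED SYSTEMS IN FEWER STEPS THAN THE BÉZOUT NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider about $cn$ Gaussian homogeneous equations of fixed degree $d\ge2$ in $n$ real or complex unknowns, with $c>1$ fixed, conditioned to vanish at a random point. We give a randomized algorithm with linear working memory which, with probability tending to one, finds a point from which Newton's method converges quadratically to that zero. Its running time is exponential, but for every $c>1$ it is exponentially smaller than the Bézout number $d^{n-1}$. For $2n$ quadrics it is at most $2^{0.44n}$ over $\mathbb C$ and $2^{0.22n}$ over $\mathbb R$, against the usual estimate $2^{0.87n}$ for Macaulay matrices. We also find the exact exponential rate of the best probability, averaged over the system, of getting close to the zero with $o(n)$ evaluations of the system and products with its adjoint Jacobian.

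## I. INTRODUCTION

One zero of a random square system of complex polynomial equations can be found in average polynomial time, by the work of Beltrán and Pardo [3], Bürgisser and Cucker [5] and Lairez [13]. For overdetermined systems, Dedieu and Shub [8] proved that Newton's method converges near a zero and can follow a path of solvable systems. Their theory needs a starting point or a path. Neither is easy to supply, because the solvable systems form a thin nonlinear subvariety. In practice one solves a square subsystem and uses the other equations only to test its roots [19]. The cost is then the Bézout number, however many equations there are. Here we show that, for random systems, any fixed proportion of extra equations saves an exponential factor in the search for a starting point.

**A) The running time.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\beta=\dim_{\mathbb R}\mathbb K$. Throughout, $d\ge2$ and $c>1$ are fixed, $n\to\infty$ and $m/n\to c$. We write $P_0$ for the law of the Kostlan system $f:\mathbb K^n\to\mathbb K^m$,
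$$f_i(x)=\frac1{\sqrt n}\sum_{|\alpha|=d}\binom d\alpha^{1/2}g_{i\alpha}x^\alpha ,$$
together with an independent uniform unit vector $\zeta$. The $g_{i\alpha}$ are independent standard Gaussians in $\mathbb K$, with $\mathbf E|g_{i\alpha}|^2=1$. Our input has the law $P$ obtained by drawing $\zeta$ first and then conditioning $f$ on the linear equations $f(\zeta)=0$. An algorithm is given $f$ only.

The projective Newton map is $N_f(x)=x-(Df(x)|_{x^\perp})^\dagger f(x)$, and $d_P(x,y)$ is the sine of the angle between the lines through $x$ and $y$. As in [8], $x$ is an *approximate zero* associated with $\zeta$ if
$$d_P(N_f^k(x),\zeta)\le 2^{1-2^k}d_P(x,\zeta)\qquad\text{for all }k\ge1.$$
We count arithmetic operations on real numbers, including square roots and Gaussian draws. Put
$$\xi(q)=q^d,\qquad \sigma(q)=1-\xi(q)-(1-q)\xi'(q),\qquad \kappa=1-\frac1d,$$
$$H(q)=\frac q{1-q}-c\,\frac{\xi(q)\xi'(q)}{1-\xi(q)},\qquad \Psi=\Psi_d(c)=\int_0^1\max_{0\le r\le q}H(r)\,dq .$$

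**Theorem 1.** *Let $d\ge2$, $c>1$ and $\varepsilon>0$. There is a randomized algorithm which, on an input with law $P$, returns an approximate zero associated with $\zeta$ with probability tending to $1$. It stores $O(n)$ numbers besides the input, and for large $n$ it performs at most*
$$\exp\big((\beta\Psi/2+\varepsilon)\,n\big)$$
*operations. Moreover $\Psi_d(c)<\log d$.*

Over $\mathbb R$ the running time is thus exponentially smaller even than the square root of the Bézout number. For quadrics,
$$\Psi=-\log(1-q)+c\Big(\log(1-q^2)+q^2\,\frac{1-q}{1+q}\Big),$$
where $q$ is the root in $(0,1)$ of $(1+q)^2=2cq^2(3-q^2)$.

The established way to profit from extra equations is linear algebra on a Macaulay matrix, as in Gröbner basis and XL methods [6]. For semi-regular quadrics the degree required is asymptotic to $\delta n$ with $\delta=c-\frac12-\sqrt{c^2-c}$, see [1]. The matrix has about $M=\binom{n+\delta n}{n}$ columns, and sparse linear algebra [21] takes about $M^2$ operations and memory $M$. The table gives rounded values of $\frac1n\log_2$ of the cost for $d=2$. Its last row is explained in B).

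| $c$ | 1.1 | 1.25 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| Square subsystem | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| Macaulay matrix, $M^2$ | 1.888 | 1.513 | 1.188 | 0.866 | 0.584 | 0.369 | 0.203 |
| Theorem 1 over $\mathbb C$ | 0.816 | 0.686 | 0.563 | 0.434 | 0.317 | 0.224 | 0.146 |
| Theorem 1 over $\mathbb R$ | 0.408 | 0.343 | 0.281 | 0.217 | 0.159 | 0.112 | 0.073 |
| $\Phi/\log 2$ | 0.715 | 0.548 | 0.413 | 0.291 | 0.196 | 0.130 | 0.080 |

For complex quadrics with $c$ below about $1.75$, we know of no earlier exponential improvement on the Bézout number. For $c$ above about $30$ the Macaulay estimate is better than ours. Polynomial time is not expected: for a closely related model, Hsieh and Kothari [12] give evidence that it requires of the order of $n^d$ equations.

The algorithm is a nonlinear version of Golub–Kahan bidiagonalization [11], with added noise. A *state* consists of subspaces $V\subset\mathbb K^n$ and $U\subset\mathbb K^m$, vectors $a\in V$, $u\in U$, $p\in V^\perp$, and numbers $q=\|a\|^2<1$, $\Upsilon\ge0$, $v\ge0$. We write $\pi_V$ for the orthogonal projection on $V$. A *round* with noise level $h\ge0$, where $v+h>0$, first computes
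$$\frac1{1-q_+}=\frac1{1-q}+v+h,\qquad \Upsilon_+=\Upsilon+\frac c{1-\xi(q_+)}-\frac c{1-\xi(q)},\qquad v_+=\Upsilon_+\xi'(q_+)-\Upsilon\xi'(q).\tag{1}$$
It then draws $y\in\mathbb K^n$ with independent centered Gaussian coordinates of variance $h/n$. It lets $e$ be the unit vector in the direction of $\pi_{V^\perp}(p+y)$, or any unit vector of $V^\perp$ if that vector vanishes. The new state is
$$V_+=V+\mathbb Ke,\qquad a_+=a+\sqrt{q_+-q}\;e,$$
$$z=\pi_{U^\perp}f(a_+),\qquad U_+=U+\mathbb Kz,\qquad u_+=u+\frac z{1-\xi(q_+)},$$
$$p_+=\pi_{V_+^\perp}\big(Df(a)^*u-Df(a_+)^*u_+\big).$$
Note that $q_+>q$ and $v_+>0$. A *run* starts from the zero state and performs a number of rounds independent of $n$. The algorithm makes independent runs and keeps the normalized point with the smallest residual.

Several ideas in the analysis come from elsewhere. Conditioning a Gaussian input on the past of an iteration is the method of Bolthausen [4] and Bayati and Montanari [2] for message passing. Paths with orthogonal increments are due to Subag [20]. Viewing added noise as a simulated observation of the unknown comes from stochastic localization [10], [9]. Guessing only when an iteration stalls, at a cost given by an area, follows the Maxwell decoder of Méasson, Montanari and Urbanke [14].

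**B) The probability of success of one run.** A *$T$-step method* is a randomized procedure which makes $T$ adaptive queries
$$(x,u)\longmapsto\big(f(x),\,Df(x)^*u\big)$$
and then outputs a unit vector. Computation between queries is unrestricted. A product $Df(x)\dot x$ can be interpolated from $d+1$ values of $f$. So the class contains our runs, gradient methods, and Newton steps computed by Krylov iterations.

Let
$$\varphi(s)=\frac1{1+\kappa s}\Big(\frac c{1+s}-\frac1s\Big),\qquad E=\max_{s>0}\varphi(s)=\varphi(t).$$
Define $Q\in(0,1)$ by $(1-Q)\xi'(Q)=t\,\sigma(Q)$, and put
$$\Phi=\Phi_d(c)=-\log(1-Q)+c\log(1-\xi(Q))+E\,\frac{\xi(Q)}{\sigma(Q)} .$$
Lemma 6 shows that $t$ and $Q$ are unique, that $\Phi>0$, and that $\Phi\to\log d$ as $c\to1$.

**Theorem 2.** *Let $d\ge 2$, $c>1$ and $T=o(n)$. The output $x$ of any $T$-step method satisfies*
$$P\big(d_P(x,\zeta)^2\le1-Q\big)\le\exp\big(-\beta\Phi n/2+o(n)\big).$$

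**Theorem 3.** *Let $d\ge2$, $c>1$ and $\varepsilon,\eta>0$. There is a $T$-step method, with $T$ independent of $n$, whose output satisfies, for large $n$,*
$$P\big(d_P(x,\zeta)\le\eta\big)\ge\exp\big(-(\beta\Phi/2+\varepsilon)\,n\big).$$

*Remark 1.* By Theorem 2, an algorithm made of $o(n)$-step runs that share no information needs $\exp(\beta\Phi n/2-o(n))$ runs to get close to $\zeta$ with constant probability. For such algorithms over $\mathbb C$, the Bézout exponent is the right one in the limit $c\to1$. Theorem 2 says nothing about methods that form the whole Jacobian or a Macaulay matrix.

*Remark 2.* The probability in Theorem 3 is averaged over $f$. We do not prove that it is attained for most $f$, so it is not a bound on running time. We do not know whether $\Psi$ can be replaced by $\Phi$ in Theorem 1.

The closest work is that of Montanari and Subag [15], [16], [17] on real Gaussian systems that are not conditioned to have a zero. In [15] and [17] they determine the smallest residual that Lipschitz algorithms reach with high probability. Up to normalization, $E$ is the value given by their formula for $\xi(q)=q^d$, and Lemma 9 is a version, for both fields, of their result that this value can be reached. Likelihood ratios were used for lower bounds on matrix-vector queries by Simchowitz, El Alaoui and Recht [18].

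## II. THE PROOF OF THEOREM 1

We put $N=\beta n/2$. A centered Gaussian vector with independent coordinates of variance $s/n$ then has density proportional to $\exp(-N\|x\|^2/s)$. Inner products are linear in the first variable. We write $\|f\|$ for the operator norm of the symmetric $d$-linear map $F$ with $F(x,\dots,x)=f(x)$. The letter $C$ denotes constants independent of $n$.

**Lemma 1.** *If $f$ is a centered Gaussian system whose covariance is at most that of $P_0$, then $\|f\|\le C$ with probability tending to $1$. In particular this holds under $P$.*

*Proof.* For unit vectors, $\langle F(x_1,\dots,x_d),u\rangle$ is Gaussian with variance at most $1/n$. The supremum of its modulus is at most twice the maximum over a product of $\frac1{2(d+1)}$-nets. This product has $e^{O(n)}$ points, so a union bound applies. □

**Lemma 2.** *There is $\delta_0>0$ such that, with $P$-probability tending to $1$, every unit vector $x$ with $\|f(x)\|\le\delta_0$ is an approximate zero associated with $\zeta$.*

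*Proof.* By [8, Theorem 7] there is a universal $\gamma_u>0$ such that $x$ is an approximate zero whenever $Df(\zeta)|_{\zeta^\perp}$ is injective and $d_P(x,\zeta)\gamma_1\le\gamma_u$, where
$$\gamma_1=\max\Big(1,\ \sup_{k\ge2}\big(\|(Df(\zeta)|_{\zeta^\perp})^\dagger\|\,\|D^kf(\zeta)\|/k!\big)^{1/(k-1)}\Big).$$
Here $Df(\zeta)|_{\zeta^\perp}$ is an $m\times(n-1)$ Gaussian matrix with entries of variance $d/n$. Since $c>1$, its least singular value is bounded below by a positive constant with probability tending to $1$, see [7]. With Lemma 1 this gives $\gamma_1\le C$. So there is a fixed $\eta>0$ such that $d_P(x,\zeta)\le\eta$ suffices.

Let $\delta_0<\eta/2$, and take a $\delta_0$-net of the sphere with at most $(3/\delta_0)^{\beta n}$ points. Suppose $\|f(x)\|\le\delta_0$ and $d_P(x,\zeta)>\eta$. Then some point $x_0$ of the net has $\|f(x_0)\|\le C\delta_0$ and $d_P(x_0,\zeta)\ge\eta/2$. Given $\zeta$, the coordinates of $f(x_0)$ have variance $(1-|\langle x_0,\zeta\rangle|^{2d})/n\ge\eta^2/(4n)$. The probability that such an $x_0$ exists is therefore at most $(3/\delta_0)^{\beta n}(C\delta_0/\eta)^{\beta m}$. Since $c>1$, this tends to $0$ when $\delta_0$ is small. □

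Given subspaces $V\subset\mathbb K^n$ and $U\subset\mathbb K^m$, write $x'=\pi_Vx$ and $x''=\pi_{V^\perp}x$. The *known part* of $f$ and the *remainder* are
$$\bar f(x)=f(x')+\pi_UDf(x')x'',\qquad R=f-\bar f .$$
The known part determines $f(x)$ and $Df(x)^*u$ for all $x\in V$, $u\in U$. Put
$$k_1(x,y)=\xi(\langle x,y\rangle)-\xi(\langle x',y'\rangle),\qquad k_2(x,y)=k_1(x,y)-\xi'(\langle x',y'\rangle)\langle x'',y''\rangle,$$
$$\mathcal K(x,y)=k_2(x,y)\,\pi_U+k_1(x,y)\,\pi_{U^\perp}.$$
If $q=\|\zeta'\|^2<1$, then $\mathcal K(\zeta,\zeta)=\sigma(q)\pi_U+(1-\xi(q))\pi_{U^\perp}$ is invertible, and we set
$$\Lambda=\mathcal K(\zeta,\zeta)^{-1}\bar f(\zeta).$$

We will enlarge the pair $(V,U)$ finitely many times, starting from $(0,0)$. Each new pair may depend on $\zeta$, on a random seed independent of $(f,\zeta)$, and on the known part for the previous pair. The *history* of a pair consists of $\zeta$, the seed, and the known parts up to and including that pair.

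**Lemma 3.** *1) Under $P_0$, given the history, $R$ is centered Gaussian with $\mathbf E\,R(x)R(y)^*=\mathcal K(x,y)/n$.*

*2) Under $P$, given a history with $\zeta\notin V$, $R$ is Gaussian with mean $-\mathcal K(x,\zeta)\Lambda$ and covariance*
$$\big(\mathcal K(x,y)-\mathcal K(x,\zeta)\mathcal K(\zeta,\zeta)^{-1}\mathcal K(\zeta,y)\big)/n .$$

*3) On the event $\zeta\notin V$, the law of the history under $P$ has the following density with respect to its law under $P_0$:*
$$L=\det\mathcal K(\zeta,\zeta)^{-\beta/2}\exp\big(-N\langle\Lambda,\bar f(\zeta)\rangle\big).$$

*Proof.* For fixed $V,U$, use orthonormal bases adapted to them. This does not change $P_0$. The polynomials $\bar f$ and $R$ then involve complementary sets of independent coefficients, and summing over the monomials of $R$ gives 1). For adaptive pairs use induction: given the history, the next known part is obtained by observing fixed linear functionals of $R$.

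Under $P$ the same induction applies to the Gaussian law conditioned on $R(\zeta)=-\bar f(\zeta)$, which gives 2). By Bayes' formula, each observation multiplies the likelihood ratio by the ratio of the conditional $P_0$-densities of $f(\zeta)$ at $0$ after and before it. The product telescopes to 3). □

A *guided round* is a round in which $y$ has mean $hw$ instead of $0$, where $w=\pi_{V^\perp}\zeta$. An algorithm cannot perform it. We analyze guided rounds first and then pay for removing the guide.

In Lemmas 4 and 5 the probability is $P$, possibly conditioned on an event determined by the history of the initial state. We assume that $\|f\|\le C$ with probability tending to $1$, that $\dim V$ and $\dim U$ are bounded, and that $q,\Upsilon,v,h$ do not depend on $n$. We write $X\approx Y$ if $\|X-Y\|\to0$ in probability. A state determined by the history of its pair $(V,U)$ is *good* if

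- (G1) $\pi_V\zeta\approx a$ and $\|u\|^2\approx\Upsilon$;
- (G2) $f(a)\in U$ and $\pi_U(f(a)+Df(a)w)\approx\sigma(q)u$;
- (G3) $\langle p,w\rangle\approx v(1-q)$ and $\|p\|^2\approx v+v^2(1-q)$.

The zero state is good.

**Lemma 4.** *A guided round takes a good state to a good state.*

*Proof.* We use two standard facts about a centered Gaussian vector with covariance $O(1/n)$ in dimension $O(n)$. Its squared norm is $\approx$ the trace of its covariance. Its inner product with a bounded vector determined beforehand is $\approx0$. We write $\Delta\xi=\xi(q_+)-\xi(q)$, and similarly $\Delta\xi'$ and $\Delta\Upsilon$.

*The new direction.* The vector $\pi_{V^\perp}(p+y)$ satisfies (G3) with $v+h$ in place of $v$. By (1),
$$\langle w,e\rangle\approx\frac{(v+h)(1-q)}{\sqrt{(v+h)+(v+h)^2(1-q)}}=\sqrt{q_+-q}.$$
Hence $\pi_{V_+}\zeta\approx a_+$, and $w_+=\pi_{V_+^\perp}\zeta$ satisfies $\|w_+\|^2\approx1-q_+$.

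*From $(V,U)$ to $(V_+,U)$.* By (G1), (G2) and the bound on $\|f\|$, we have $\Lambda\approx u$. We apply Lemma 3.2 to three quantities. For bounded $x\in V^\perp$, the derivative of $k_2(\cdot,\zeta)$ at $a_+$ in the direction $x$ is $\approx\Delta\xi'\langle x,w\rangle$.

First,
$$\pi_U\big(f(a_+)+Df(a_+)w_+\big)\approx\sigma(q)u+\pi_U\big(R(a_+)+DR(a_+)w_+\big).$$
As $\dim U$ is bounded, the last term is $\approx$ its conditional mean. This mean is $\approx -u$ times
$$\Delta\xi-\xi'(q)(q_+-q)+\Delta\xi'\,(1-q_+)=\sigma(q)-\sigma(q_+).$$
Therefore
$$\pi_U\big(f(a_+)+Df(a_+)w_+\big)\approx\sigma(q_+)u.\tag{2}$$

Second, $z=\pi_{U^\perp}R(a_+)$ because $f(a)\in U$. Its mean is $\approx0$, and $n$ times the variance of each coordinate is $\approx\Delta\xi-(\Delta\xi)^2/(1-\xi(q))$. So $b=u_+-u$ satisfies
$$\|b\|^2\approx\frac{c\,\Delta\xi}{(1-\xi(q))(1-\xi(q_+))}=\Delta\Upsilon>0 .$$
Since $b\perp u$, this completes the proof of (G1).

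Third,
$$\pi_{V_+^\perp}\big(Df(a_+)-Df(a)\big)^*u=\pi_{V_+^\perp}DR(a_+)^*u\approx-\Upsilon\,\Delta\xi'\,w_++G_1,\tag{3}$$
where $G_1$ is conditionally centered Gaussian. Its covariance is $\|u\|^2\Delta\xi'/n$ times the identity of $V_+^\perp$, minus a positive semidefinite operator of rank at most one. Thus $\|G_1\|^2\approx\Upsilon\Delta\xi'$.

*From $(V_+,U)$ to $(V_+,U_+)$.* The history of $(V_+,U)$ determines $b$ and $G_1$. By (2) and the definition of $b$, the vector $\Lambda$ of this pair is $\approx u+b$. Since $b\in U^\perp$, Lemma 3.2 now applies with the kernel $k_1$ and gives
$$\pi_{V_+^\perp}Df(a_+)^*b\approx-\Delta\Upsilon\,\xi'(q_+)\,w_++G_2.\tag{4}$$
Here $G_2$ is conditionally centered Gaussian and $\|G_2\|^2\approx\Delta\Upsilon\,\xi'(q_+)$. It follows that
$$\langle f(a_+)+Df(a_+)w_+,\,b\rangle\approx\big(1-\xi(q_+)-\xi'(q_+)(1-q_+)\big)\|b\|^2=\sigma(q_+)\|b\|^2 .$$
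With (2) this proves (G2).

Finally, (3) and (4) give $p_+\approx v_+w_+-G_1-G_2$. The inner products between $w_+$, $G_1$ and $G_2$ are $\approx0$, and $\|G_1\|^2+\|G_2\|^2\approx v_+$. This proves (G3). □

**Lemma 5.** *Start from a good state and perform $T$ unguided rounds with fixed levels $h_0,\dots,h_{T-1}$. Let $q_0,\dots,q_T$ be given by (1), let $J=\sum_jh_j(1-q_j)$, and let $\delta>0$. With probability tending to $1$ over $f$, $\zeta$ and the initial state, the conditional probability that*
$$d_P(a_T,\zeta)^2\le1-q_T+\delta\tag{5}$$
*is at least $\frac12e^{-N(J+\delta)}$.*

*Proof.* Fix $f$, $\zeta$ and the initial state. The guided law of $(y_j)$ has density $e^{NZ}$ with respect to the unguided law, where
$$Z=\sum_j\big(2\operatorname{Re}\langle y_j,w_j\rangle-h_j\|w_j\|^2\big).$$
Let $\mathcal G$ be the event that (5) holds and $Z\le J+\delta$. Its unguided conditional probability is at least $e^{-N(J+\delta)}$ times its guided conditional probability.

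For guided rounds, Lemma 4 gives $Z\approx J$ and $d_P(a_T,\zeta)^2\approx1-q_T$. So the guided probability of $\mathcal G$ tends to $1$. By Markov's inequality, its guided conditional probability is at least $1/2$ with probability tending to $1$. □

*Proof of Theorem 1.* For a run from the zero state, (1) gives $\Upsilon_j=c\,\xi(q_j)/(1-\xi(q_j))$. Summing the first equation of (1), we get
$$\frac{q_{j+1}}{1-q_{j+1}}-\frac{q_j}{1-q_j}=h_0+\dots+h_j-H(q_j).\tag{6}$$
Since $c>1$, $H(q)\to-\infty$ as $q\to1$, so $H$ has a finite maximum $H^*$. For $0\le h\le H^*$ let $q(h)$ be the least $q$ with $H(q)\ge h$. By Fubini's theorem,
$$\Psi=\int_0^{H^*}(1-q(h))\,dh .$$

Fix a small $\tau>0$. Every level will be $\tau$ or $0$, with $h_0=\tau$. Suppose the level $\tau$ has been used $k$ times and we continue with level $0$. By (6), the increasing sequence $q_j$ tends either to $1$ or to a solution of $H(q)=k\tau$. If $k\tau\le H^*$, we wait until $q_j\ge q(k\tau)-\tau$ and use the level $\tau$ again. If $k\tau>H^*$, then $q_j\to1$, and we stop when $q_j$ is as close to $1$ as we wish. This schedule does not depend on $n$, and
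$$J\le\sum_{0\le k\le H^*/\tau}\tau\big(1-q(k\tau)+\tau\big).$$
The right side tends to $\Psi$ as $\tau\to0$, because $q(h)$ is monotone.

For unit $x$ we have $\|f(x)\|\le C\,d_P(x,\zeta)$ when $\|f\|$ is bounded. By Lemmas 1 and 5, we can therefore choose the schedule so that the following holds for a set of $(f,\zeta)$ whose probability tends to $1$. One run produces $x=a_T/\|a_T\|$ with $\|f(x)\|\le\delta_0$ with conditional probability at least $e^{-N(\Psi+\varepsilon/4)}$.

Among $\lceil e^{N(\Psi+\varepsilon/2)}\rceil$ independent runs, at least one then succeeds with probability tending to $1$. By Lemma 2, the point with the smallest residual is an approximate zero. Each run takes $O(n^{d+1})$ operations and stores a bounded number of vectors.

It remains to show that $\Psi<\log d$. Let $H_1$ be the function $H$ for $c=1$. Since $\xi\xi''=\kappa\,\xi'^2$,
$$H_1'=\frac1{(1-q)^2}-\frac{\xi'^2\,(1+\kappa(1-\xi))}{(1-\xi)^2}.$$
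By convexity, $1+\kappa(1-\xi)\le\xi^{-\kappa}=q^{1-d}$. By the inequality of the means, $1-q^d\ge d\,q^{(d-1)/2}(1-q)$. Hence $H_1'>0$ on $(0,1)$. As $H<H_1$ there, we get $\max_{r\le q}H(r)<H_1(q)$, and so
$$\Psi<\int_0^1H_1=\lim_{q\to1}\Big(\xi(q)-q+\log\frac{1-\xi(q)}{1-q}\Big)=\log d .\qquad\square$$

## III. THE PROOFS OF THEOREMS 2 AND 3

For $0<r<1$ put $t(r)=(1-r)\xi'(r)/\sigma(r)$. Then $1+t(r)=(1-\xi(r))/\sigma(r)$ and $1+1/t(r)=\frac1d\sum_{j=0}^{d-1}r^{-j}$. So $t(r)$ increases from $0$ to $\infty$.

**Lemma 6.** *The numbers $t$ and $Q$ are unique, and*
$$E=\frac1{t^2(1+\kappa+2\kappa t)},\qquad c=c(t),\qquad\text{where}\quad c(s)=\Big(1+\frac1s\Big)^2\frac{1+2\kappa s}{1+\kappa+2\kappa s}.\tag{7}$$
*The function $c(s)$ decreases from $\infty$ to $1$. Moreover $\Phi>0$, and $\Phi\to\log d$ as $c\to1$.*

*Proof.* The function $\varphi$ tends to $-\infty$ at $0$, is positive for large $s$, and tends to $0$ at $\infty$. So it has a maximum. At a maximum point,
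$$\frac c{1+t}-\frac1t=E(1+\kappa t),\qquad\frac1{t^2}-\frac c{(1+t)^2}=\kappa E.\tag{8}$$
Solving for $c$ and $E$ gives (7). The logarithmic derivative of $c(s)$ is
$$-\frac2{s(1+s)}+\frac{2\kappa^2}{(1+2\kappa s)(1+\kappa+2\kappa s)}<0 .$$
So $t$ is unique, and hence so is $Q$.

Let $W(r)=-\log(1-r)+c\log(1-\xi)+E\xi/\sigma$. With $s=t(r)$, differentiation gives
$$W'(r)=\frac{\xi'}{\sigma}(1+\kappa s)\big(E-\varphi(s)\big),$$
which is positive on $(0,Q)$. Thus $\Phi=W(Q)>W(0)=0$. As $c\to1$ we have $t\to\infty$, $t(1-Q)\to2/(d-1)$, $c-1=O(1/t)$ and $E=O(t^{-3})$. These give $W(Q)\to\log d$. □

From now on $\Upsilon$ denotes the following function. With $\nu=d(1+2\kappa t)$,
$$\Upsilon(r)=\frac{E\,\xi(Q)}{\sigma(Q)^2}\Big(\frac rQ\Big)^\nu\quad(r\le Q),\qquad \Upsilon(r)=\Upsilon(Q)+\frac c{1-\xi(r)}-\frac c{1-\xi(Q)}\quad(r\ge Q).$$
We put $S=\Upsilon\xi'$, and $\mu=\sqrt{S'}$ on $[0,Q]$.

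**Lemma 7.** *1) $\mu(Q)=1/(1-Q)$. On $(0,Q]$ we have $\mu'>\mu^2$ and $(1-r)\mu(r)\le1$.*

*2) For $0<r\le Q$,*
$$\sqrt{\frac{c\,\xi'(r)}{\Upsilon'(r)}}-\frac{\xi'(r)}{\mu(r)}-\int_r^Q\frac{\xi''}\mu=\sigma(Q).$$
*Consequently $\int_0^Q\big(\sqrt{c\,\Upsilon'\xi'}-\mu\big)=\sigma(Q)\Upsilon(Q)$.*

*3) $S'(r)\ge(1-r)^{-2}$ on $(Q,1)$.*

*Proof.* Since $\xi''$ is nondecreasing, Chebyshev's integral inequality gives
$$\sigma(r)=\int_r^1(1-x)\xi''(x)\,dx\le\frac{1-r}2\int_r^1\xi''\le\frac{(d-1)(1-r)}{2r}\,(1-\xi(r)).$$
In other words,
$$\frac{(d-1)(1-r)}r\ge\frac2{1+t(r)}.\tag{9}$$

1) We have $\mu^2=(\nu+d-1)S/r$, and $E=d/(t^2(\nu+d-1))$ by (7). Hence $\mu(Q)=\xi'(Q)/(t\sigma(Q))=1/(1-Q)$. The function $\mu$ is proportional to $r^{(d-1)(1+t)}$. Therefore $\mu'/\mu^2\ge(d-1)(1+t)(1-Q)/Q\ge2$ by (9). Integrating $(1/\mu)'\le-1$ from $r$ to $Q$ gives $1/\mu(r)\ge1-r$.

2) The function $\omega=\xi'/\mu$ is proportional to $r^{-(d-1)t}$, and $\omega(Q)=t\sigma(Q)$. By (7), the three terms on the left are $(1+1/t)\omega(r)$, $\omega(r)$ and $(\omega(r)-\omega(Q))/t$. This proves the first identity. The second follows on multiplying by $\Upsilon'$ and integrating.

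3) Write $s=t(r)$ and $\vartheta=s/(1+s)$. Then
$$(1-r)^2S'=c\vartheta^2+B,\qquad B=(1-r)^2\xi''\Upsilon .$$
At $r=Q$ we have $B=\kappa Et^2$, so $c\vartheta^2+B=1$ by (8). It is enough to show that $c\vartheta^2+B$ has positive derivative at every $r\ge Q$ where it is at most $1$.

At such a point $c\ge c(s)$, so
$$c\vartheta^2\ge1-\frac\kappa{1+\kappa+2\kappa s}>1-\frac1{2(1+s)} .$$
Hence $c\vartheta^2>1/2$ and $2B<1/(1+s)$. Now $\vartheta$ is increasing, and by (9)
$$(1-r)B'\ge c\vartheta^2\,\frac{(d-1)(1-r)}r-2B>0 .\qquad\square$$

Both proofs use the following construction under $P_0$. Let $s_1,s_2,\dots$ be fixed nonzero scalars, at most $T$ in number, with $q_j=\sum_{i\le j}|s_i|^2\le Q$. Start with $V_0=U_0=0$ and $a_0=u_0=0$. At step $j$ a unit vector $e_j\perp V_{j-1}$ is chosen, depending on the seed and the known part for $(V_{j-1},U_{j-1})$. We set
$$V_j=V_{j-1}+\mathbb Ke_j,\qquad a_j=a_{j-1}+s_je_j,\qquad z_j=\pi_{U_{j-1}^\perp}f(a_j),\qquad \hat z_j=z_j/\|z_j\|,$$
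$$u_j=u_{j-1}+\sqrt{\Upsilon(q_j)-\Upsilon(q_{j-1})}\;\hat z_j,\qquad p_j=\pi_{V_j^\perp}Df(a_j)^*u_j .\tag{10}$$
The space $U_j$ is spanned by $U_{j-1}$, by $z_j$, and possibly by one more vector chosen together with $e_j$. Thus $f(a_j)\in U_j$, $\|u_j\|^2=\Upsilon(q_j)$ and $\dim U_j\le2j$.

**Lemma 8.** *Let $T=o(n)$ and $c_n=(m-2T)/n$. Put $X_0=0$ and*
$$X_j=-2\operatorname{Re}\langle f(a_j),u_j\rangle+\|p_j\|^2/\mu(q_j).$$
*Then, for large $n$,*
$$\mathbf E_0\,e^{NX_j}\le C^j\exp\Big(2N\int_0^{q_j}\big(\mu-\sqrt{c_n\Upsilon'\xi'}\big)\Big).$$
*The same holds, with the same $C$, if $\Upsilon$ and $\mu$ are replaced throughout by $\lambda^2\Upsilon$ and $\lambda\mu$ with $0<\lambda\le1$.*

*Proof.* Condition on the history of $(V_{j-1},U_{j-1})$. Write $q=q_{j-1}$. Increments $\Delta$ and integrals are taken over $[q,q_j]$. We have
$$\langle f(a_j),u_j\rangle=\langle f(a_{j-1}),u_{j-1}\rangle+s_j\langle e_j,p_{j-1}\rangle+g+\sqrt{\Delta\Upsilon}\,\|z_j\|,\qquad p_j=\pi_{V_j^\perp}p_{j-1}+G,$$
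where
$$g=\langle R(a_j),u_{j-1}\rangle,\qquad G=\pi_{V_j^\perp}\big(DR(a_j)^*u_{j-1}+Df(a_j)^*(u_j-u_{j-1})\big).$$
Apply Lemma 3.1 to $(V_{j-1},U_{j-1})$ and then to $(V_j,U_{j-1})$. It shows that $g$, $z_j$ and $G$ are independent centered Gaussians. Their coordinates have variances $1/n$ times
$$\Upsilon(q)\big(\Delta\xi-\xi'(q)\Delta q\big),\qquad\Delta\xi,\qquad\Delta S$$
respectively. We bound the three contributions.

The scalar $g$ contributes the factor $\exp\big(N\Upsilon(q)(\Delta\xi-\xi'(q)\Delta q)\big)$.

For $G$, note that $\mu-S$ is strictly increasing, because $\mu'>\mu^2=S'$. So $\mu(q_j)-\Delta S>\mu(q)$, and
$$-\log\Big(1-\frac{\Delta S}{\mu(q_j)}\Big)=\int\frac{S'(r)\,dr}{\mu(q_j)-S(q_j)+S(r)}\le\int\mu .$$
The Gaussian integral therefore gives
$$\mathbf E\exp\frac{N\|p_j\|^2}{\mu(q_j)}\le\exp N\Big(\int\mu+\frac{\|\pi_{V_j^\perp}p_{j-1}\|^2}{\mu(q)}\Big).$$
We combine this with $2|s_j\langle e_j,p_{j-1}\rangle|\le\mu(q)\Delta q+|\langle e_j,p_{j-1}\rangle|^2/\mu(q)$. For $j=1$ the terms containing $p_0=0$ are omitted.

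For $z_j$, we have $\|z_j\|\ge\sqrt{c_n\Delta\xi}\,\chi$, where $k\chi^2$ is chi-square with $k=2Nc_n$ degrees of freedom. Let $\rho=\sqrt{\Delta\Upsilon\Delta\xi/c_n}$, and let $\theta>0$ solve $\theta^2+\theta\rho=1$. Since $\rho$ is bounded, $\theta$ is bounded below. Stirling's formula gives
$$\mathbf E\chi^{-k(1-\theta^2)}=\Big(\frac k2\Big)^{k(1-\theta^2)/2}\frac{\Gamma(k\theta^2/2)}{\Gamma(k/2)}\le C\,\theta^{k\theta^2}e^{k(1-\theta^2)/2}.$$
Using $\chi\ge\theta+\theta\log(\chi/\theta)$, we obtain
$$\mathbf E\,e^{-2N\sqrt{\Delta\Upsilon}\|z_j\|}\le\mathbf E\,e^{-k\rho\chi}\le C\exp\big(-Nc_n(\theta\rho-\log\theta^2)\big).$$
Now put $\ell(r)=c_n\theta\rho/\Delta\xi+\Upsilon(r)-\Upsilon(q)$, and integrate the inequality $2\sqrt{c_n\Upsilon'\xi'}\le c_n\Upsilon'/\ell+\ell\xi'$. Since $\ell(q_j)/\ell(q)=1+\rho/\theta=\theta^{-2}$, the result is
$$-c_n(\theta\rho-\log\theta^2)\le\int(\Upsilon-\Upsilon(q))\,\xi'-2\int\sqrt{c_n\Upsilon'\xi'} .$$

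Finally,
$$\mu(q)\Delta q+\Upsilon(q)\big(\Delta\xi-\xi'(q)\Delta q\big)+\int(\Upsilon-\Upsilon(q))\xi'=\int\big(\mu(q)+S-S(q)\big)\le\int\mu .$$
So the conditional expectation of $e^{N(X_j-X_{j-1})}$ is at most $C\exp\big(2N\int(\mu-\sqrt{c_n\Upsilon'\xi'})\big)$. The lemma follows by induction. Scaling by $\lambda$ preserves the relations $\mu'>\mu^2=S'$ and the bound on $\rho$, so the proof applies to the scaled functions too. □

*Proof of Theorem 2.* Let $\lambda=1-(T+1)/n$. In this proof we replace $\Upsilon,\mu$ by $\lambda^2\Upsilon,\lambda\mu$ without changing notation. For $0\le r\le Q$ define
$$A(r)=-c\log(1-\xi(r))+\sigma(r)\Upsilon(r)+2\int_0^r\big(\mu-\sqrt{c\,\Upsilon'\xi'}\big).$$
By Lemma 7.2, $A(Q)+\log(1-Q)=-\Phi+o(1)$. By Lemma 7.1,
$$A'=\Big(\sqrt{\frac{c\,\xi'}{1-\xi}}-\sqrt{(1-\xi)\Upsilon'}\Big)^2+2\mu-(1-r)\mu^2\ \ge\ \mu .\tag{11}$$

Regard the output as query number $T+1$. Orthonormalize the query points to get $e_1,\dots,e_{T+1}$, choosing a new direction by a fixed rule whenever a point lies in the span of the earlier directions. Put $s_j=\langle\zeta,e_j\rangle$ and $q_j=\sum_{i\le j}|s_i|^2$.

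Under $P_0$ the $e_j$ depend only on $f$ and the seed. So $(s_j)$ is independent of $f$ and the seed, and has the law of the first coordinates of a uniform unit vector. We may thus condition on $(s_j)$ and use the construction (10) as long as $q_j<Q$. As the extra vector of $U_j$ we take the vector $u$ of the $j$th query. Then $a_j=\pi_{V_j}\zeta$, and the known part for $(V_j,U_j)$ contains the answers to the first $j$ queries.

If $d_P(x,\zeta)^2\le1-Q$, one of the events $\mathcal E_k=\{q_{k-1}<Q\le q_k\}$, $k\le T+1$, occurs. The event $\mathcal E_k$ is determined by the history of $(V_{k-1},U_{k-1})$. Hence $P(\mathcal E_k)=\mathbf E_0[L\,1_{\mathcal E_k}]$, where $L$ is the density of Lemma 3.3 for that pair.

Drop the index $k-1$, and put $w=\zeta-a$. We have $\bar f(\zeta)\in U$, $\dim U=o(n)$, $q<Q$, and
$$\|\bar f(\zeta)\|^2/\sigma(q)\ge2\operatorname{Re}\langle\bar f(\zeta),u\rangle-\sigma(q)\|u\|^2.$$
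Therefore
$$L\le e^{o(n)}\exp N\Big(-c\log(1-\xi(q))+\sigma(q)\Upsilon(q)-2\operatorname{Re}\langle f(a),u\rangle-2\operatorname{Re}\langle w,p\rangle\Big).$$

Write $w=s_ke_k+w_+$. Given $f$, the seed and $s_1,\dots,s_k$, the vector $w_+$ is uniform on the sphere of radius $\sqrt{1-q_k}$ in $V_k^\perp$. The Laplace transform of the uniform law on a sphere is at most that of the Gaussian with the same covariance. Also $(1-q_k)\,n/(n-k)\le1/\mu(Q)\le1/\mu(q)$. So averaging over $w_+$ gives
$$\mathbf E\,e^{-2N\operatorname{Re}\langle w,p\rangle}\le\exp N\big(\mu(q)(q_k-q)+\|p\|^2/\mu(q)\big),$$
where again the last term is omitted if $k=1$. By Lemma 8 and (11), on $\mathcal E_k$,
$$\mathbf E_0[L\mid s_1,\dots,s_k]\le e^{o(n)}e^{N(A(q)+\mu(q)(q_k-q))}\le e^{o(n)}\exp N\Big(A(Q)+\frac{q_k-Q}{1-Q}\Big).$$

The variable $q_k$ has the beta law with parameters $\beta k/2$ and $\beta(n-k)/2$. Its density on $[Q,1]$ is at most $e^{o(n)}(1-r)^{N-\beta k/2-1}$. Since $(1-r)e^{(r-Q)/(1-Q)}\le1-Q$, we conclude that
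$$P(\mathcal E_k)\le e^{o(n)}e^{NA(Q)}(1-Q)^N=e^{-N\Phi+o(n)},$$
uniformly in $k$. Summing over $k$ finishes the proof. □

We now return to the unscaled functions $\Upsilon$ and $\mu$.

**Lemma 9.** *Fix an integer $k$. Perform $k$ steps of the construction (10) under $P_0$, with $s_j=\sqrt{Q/k}$, with $e_1$ fixed, with $e_{j+1}=-p_j/\|p_j\|$, and with no extra vectors. Then $\|f(a_k)\|^2\approx E_k$ for a constant $E_k$, and $E_k\to\sigma(Q)^2\Upsilon(Q)$ as $k\to\infty$.*

*Proof.* Let $\Delta_i$ denote increments over $[q_{i-1},q_i]$. For $j<i$ put
$$g_{ii}=\pi_{V_i^\perp}Df(a_i)^*\hat z_i,\qquad g_{ij}=\pi_{V_i^\perp}\big(Df(a_i)-Df(a_{i-1})\big)^*\hat z_j .$$
By Lemma 3.1, given the history before step $i$, the vectors $g_{i1},\dots,g_{ii}$ are independent centered Gaussians. Their coordinates have variances $\omega_{ij}/n$, where $\omega_{ii}=\xi'(q_i)$ and $\omega_{ij}=\Delta_i\xi'$ for $j<i$.

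As $p_{i-1}\in V_i$, we have $p_i=\sum_{j\le i}\sqrt{\Delta_j\Upsilon}\,g_{ij}$, and so $\|p_i\|^2\approx\Delta_iS$. For $j\le i$ this gives
$$\langle Df(a_i)e_{i+1},\hat z_j\rangle=\sum_{l=j}^i\langle e_{i+1},g_{lj}\rangle\approx-\omega_{ij}\sqrt{\Delta_j\Upsilon/\Delta_iS}.$$
The increment $\langle f(a_{i+1})-f(a_i),\hat z_j\rangle$ equals $\sqrt{Q/k}$ times the left side, plus a Gaussian of variance $O(1/n)$. Also $\langle f(a_j),\hat z_j\rangle=\|z_j\|\approx\sqrt{c\,\Delta_j\xi}$. Thus $\langle f(a_k),\hat z_j\rangle\approx\sqrt{Q/k}\;\rho_j$, where
$$\rho_j=\sqrt{\frac{c\,\Delta_j\xi}{Q/k}}-\sum_{i=j}^{k-1}\omega_{ij}\sqrt{\frac{\Delta_j\Upsilon}{\Delta_iS}} .$$
Since $f(a_k)\in U_k$, we get $E_k=(Q/k)\sum_j\rho_j^2$.

By convexity of $\Upsilon$, $\Delta_iS\ge\xi'(q_i)\Delta_j\Upsilon$ for $i\ge j$. So the sum in $\rho_j$ is at most $3\sqrt d$, and the $\rho_j$ are uniformly bounded. If $k\to\infty$ and $q_j\to r\in(0,Q)$, then $\rho_j\to\sigma(Q)\sqrt{\Upsilon'(r)}$ by Lemma 7.2. Dominated convergence gives the limit of $E_k$. □

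*Proof of Theorem 3.* Let $\delta>0$ be small. Choose $k$ so that $\Upsilon_0=E_k/\sigma(Q)^2$ is within $\delta$ of $\Upsilon(Q)$. The method first performs the $k$ steps of Lemma 9. It then sets
$$a=a_k,\qquad U=U_k,\qquad V=V_k+Df(a)^*U,\qquad u=f(a)/\sigma(Q),\qquad p=0,$$
with the numbers $(q,\Upsilon,v)=(Q,\Upsilon_0,0)$. This takes a bounded number of queries. We have $f(a)\in U$, and $\pi_UDf(a)$ vanishes on $V^\perp$.

Let $\mathcal E$ be the event
$$\|\bar f\|\le C,\qquad\big|\,\|f(a)\|^2-E_k\big|\le\delta_n,\qquad\|\pi_V\zeta-a\|\le\delta_n,$$
where $\delta_n\ge1/n$ tends to $0$ slowly enough. It is determined by the history. Under $P_0$ the first two conditions hold with probability tending to $1$. Given $f$, the third has probability $(1-Q)^Ne^{o(n)}$, since $\dim V$ is bounded. On $\mathcal E$ we have $\bar f(\zeta)=f(a)+o(1)$. So Lemma 3.3 gives
$$P(\mathcal E)\ge e^{-o(n)}\exp N\big(\log(1-Q)-c\log(1-\xi(Q))-\sigma(Q)\Upsilon_0\big)\ge e^{-N(\Phi+\delta)-o(n)} .$$

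Now condition $P$ on $\mathcal E$. The known part and the conditional mean of $R$ are bounded, and Lemma 1 applies to the centered part of $R$. So $\|f\|$ is bounded with probability tending to $1$. The state above satisfies (G1)–(G3).

The method continues with unguided rounds. The first has level $h=2d\delta$, and all later ones have level $0$. Number their values of $q$ from $q_0=Q$. By (1) and Lemma 7.3,
$$\frac1{1-q_{j+1}}=\frac1{1-Q}+h+S(q_j)-S(Q)+\big(\Upsilon_0-\Upsilon(Q)\big)\big(\xi'(q_j)-\xi'(Q)\big)\ge\frac1{1-q_j}+d\delta .$$
So $1-q_j\le\eta^2/2$ after a bounded number of rounds. The method then outputs $x=a/\|a\|$.

Take $\delta\le\eta^2/2$. By Lemma 5, the probability that $d_P(x,\zeta)\le\eta$, given $\mathcal E$, is at least $\frac14e^{-N(2d+1)\delta}$ for large $n$. Multiplying by $P(\mathcal E)$ and taking $\delta$ small proves the theorem. □
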